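\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\FD}{\textsc{Fair $k$-Division Under Conflicts}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\mim}{mim}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}

\title{Fair Allocation under Convex Bipartite Conflicts:\\
Nearly Tight Bounds under SETH\\ and a Linear-Time Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the max-min allocation of $n$ indivisible items to $k$ agents with additive profits, where every bundle must be an independent set of a conflict graph.
For convex bipartite conflict graphs and fixed $k$, Chiarelli, Krnc, Milani\v c, Pferschy, and Schauer solved this problem in time $\Oh(n^{3k+1}(Q+1)^{2k})$, where $Q$ is the largest total profit of an agent.
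We reduce the time to $\Oh(n^{k+1}(Q+1)^{k-1})$ and show that this is nearly optimal under the Strong Exponential Time Hypothesis (SETH): for every $k\ge3$, the exponent of $Q$ cannot be decreased, and with this exponent of $Q$ the exponent of $n$ must be at least $k-3$.
In contrast, given a convex representation of the graph, a $(1-\varepsilon)$-approximation can be computed in time $(2k/\varepsilon)^{\Oh(k)}n$.
For every fixed $k$, this is a fully polynomial-time approximation scheme (FPTAS) whose running time is linear in $n$.
An exponent of $n$ independent of $k$ can also be achieved for bipartite graphs given with a layout of bounded mim-width.
Finally, we answer an open question by proving that the problem is strongly \NP-hard on chordal bipartite graphs for every $k\ge2$.
\end{abstract}

\noindent\textbf{Keywords:} fair division; conflict graph; convex bipartite graphs; chordal bipartite graphs; mim-width; approximation scheme; conditional lower bound.

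\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C27, 05C85, 91B32, 68Q17, 68W25.

\section{Introduction}

When indivisible items are shared among several agents, some pairs of items may be unsuitable for the same recipient.
Such pairs form the edges of a \emph{conflict graph}, and the admissible bundles are its independent sets.
We are interested in allocations that maximize the profit of the worst-off agent.

This problem was introduced by Chiarelli et al.~\cite{first}.
They proved it strongly \NP-hard on bipartite graphs for any fixed number $k\ge2$ of agents, and gave pseudo-polynomial algorithms for several graph classes.
Chiarelli, Krnc, Milani\v c, Pferschy, and Schauer~\cite{source} added convex bipartite graphs, graphs of bounded clique-width, and graphs of bounded tree-independence number to the tractable cases.
Other work on the model concerns parameters such as the bundle size~\cite{GJS} or different notions of fairness~\cite{Equbal,HH}.

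The algorithm of~\cite{source} for convex bipartite graphs has a running time whose degree in the number of items grows with $k$, and so does the approximation scheme derived from it.
We show that, under SETH, this growth is unavoidable for exact algorithms with the best dependence on the profits, whereas it disappears once an arbitrarily small relative error is allowed.
We also address the two cases left open in~\cite{source}: graphs of bounded mim-width and chordal bipartite graphs.

\subsection{Problem statement and results}

Let $G=(V,E)$ be a graph and let $p_1,\dots,p_k$ assign nonnegative integer profits to its vertices.
A \emph{partial $k$-coloring} of $G$ is a tuple $(X_1,\dots,X_k)$ of pairwise disjoint independent sets.
We say that agent $j$ \emph{holds} the vertices of $X_j$.
The \emph{satisfaction level} of the coloring is $\min_jp_j(X_j)$, where $p_j(X)=\sum_{v\in X}p_j(v)$.

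\medskip
\noindent\FD\\[0.8ex]
\begin{tabular}{ll}
\textbf{Input:} & A graph $G=(V,E)$ and profit functions $p_1,\dots,p_k$.\\
\textbf{Task:} & Find a partial $k$-coloring whose satisfaction level is largest.
\end{tabular}

\medskip
\noindent
We write $n=|V|$ and $Q=\max_jp_j(V)$, and denote the optimal value by $\OPT$.
The decision version asks whether $\OPT\ge q$ for a given $q$.

For convex bipartite graphs and fixed $k$, the bound proved in~\cite{source} is $\Oh(n^{3k+1}(Q+1)^{2k})$.
It is noted there that the thinness framework of Bonomo and de Estrada~\cite{BE} gives another pseudo-polynomial algorithm.
We know of no later improvement.
Our results are as follows.

\begin{itemize}
\item In Section~\ref{sec:exact} we solve the convex bipartite case in time $\Oh(n^{k+1}(Q+1)^{k-1})$ for fixed $k$.
The algorithm is simple, and most of the section is devoted to a lower bound.
Under SETH and for $k\ge3$, a running time $\Oh(n^{c_1}(Q+1)^{c_2})$ requires $c_2\ge k-1$, and if $c_2=k-1$, then it requires $c_1\ge k-3$.

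\item In Section~\ref{sec:approx} we compute a $(1-\varepsilon)$-approximation in time $(2k/\varepsilon)^{\Oh(k)}n$ from a convex representation of $G$.
Schemes linear in $n$ are known for the related problem of scheduling a fixed number of unrelated machines without conflicts~\cite{JP}.

\item In Section~\ref{sec:mim} we consider graphs given with a layout of mim-width at most $\ell$.
If the graph is bipartite, we obtain a $(1-\varepsilon)$-approximation in time $(2k\ell/\varepsilon)^{\Oh(k\ell)}n^{\Oh(\ell)}$.
Without bipartiteness we obtain an additive guarantee, which yields a pseudo-polynomial exact algorithm for fixed $k$ and $\ell$.

\item In Section~\ref{sec:chordal} we prove strong \NP-hardness on chordal bipartite graphs for every $k\ge2$, even with identical profit functions.
\end{itemize}

\subsection{Definitions and notation}

We write $[k]=\{1,\dots,k\}$, and $N(X)$ for the set of vertices with a neighbor in $X$.
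A bipartite graph is \emph{chordal bipartite} if all its induced cycles have length four.
A bipartite graph with sides $A$ and $B$ is \emph{convex} if $A$ has an ordering $a_1,\dots,a_s$ in which every $b\in B$ has a neighborhood of the form $\{a_i\mid b^-\le i\le b^+\}$.
We call the vertices of $A$ \emph{points} and those of $B$ \emph{intervals}.
Isolated vertices are treated as points placed at the end of $A$.
The ordering and the pairs $(b^-,b^+)$ form a \emph{convex representation}, which can be found in time $\Oh(n+|E|)$~\cite{BL}.

The \emph{sweep order} of $V$ lists $a_1$, then the intervals with $b^+=1$, then $a_2$, then the intervals with $b^+=2$, and so on (cf.~\cite{BV}).
Bucket sort computes it in time $\Oh(n)$.
We give every vertex two \emph{keys}:
\[
f(a_i)=i,\quad g(a_i)=s+1,\qquad f(b)=0,\quad g(b)=b^-\quad(b\in B).
\]
Since every interval comes after all its neighbors, we have
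\begin{equation}\label{eq:keys}
uv\in E\iff f(u)\ge g(v)\qquad\text{whenever $u$ precedes $v$ in the sweep order.}
\end{equation}
Running times count arithmetic operations and table accesses at unit cost.

By the Sparsification Lemma~\cite{IPZ}, SETH~\cite{IP} is equivalent to the following statement.
For every $\eta>0$ there are $c$ and $d$ such that satisfiability of CNF formulas with $N$ variables and at most $cN$ clauses, each with at most $d$ literals, cannot be decided in time $\Oh(2^{(1-\eta)N})$.

\section{Convex bipartite graphs: exact solutions}\label{sec:exact}

In this section $k$ is fixed.
Like the algorithm of~\cite{source}, ours remembers the last point of every agent.
It saves time by inserting one vertex at a time, as was done for cocomparability graphs in~\cite{first}, and by optimizing one of the profits instead of recording it.

\begin{theorem}\label{thm:exact}
For every fixed $k\ge1$, \FD{} can be solved on convex bipartite graphs in time $\Oh(n^{k+1}(Q+1)^{k-1})$.
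\end{theorem}

\begin{proof}
Let $v_1,\dots,v_n$ be the sweep order.
The \emph{state} of a partial $k$-coloring consists of the numbers $x_j=\max f(X_j)$ for $j\in[k]$, with $x_j=0$ if $X_j$ is empty, and the profits $p_j(X_j)$ for $j\in[k-1]$.
For $i=0,\dots,n$ and every state, we compute the largest value of $p_k(X_k)$ among the partial $k$-colorings of $G[\{v_1,\dots,v_i\}]$ with that state.

For $i=0$ there is only the empty coloring.
By~\eqref{eq:keys}, the vertex $v_{i+1}$ can be added to $X_j$ if and only if $x_j<g(v_{i+1})$, and the old state determines the new one.
Thus every entry of table $i$ produces at most $k+1$ candidates for table $i+1$, including the one that leaves $v_{i+1}$ uncolored.
Each table has at most $(n+1)^k(Q+1)^{k-1}$ entries.
The last table gives $\OPT$, and backtracking gives an optimal coloring.
\end{proof}

The main result of this section shows that both exponents are close to optimal.

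\begin{theorem}\label{thm:lower}
Assume SETH and let $k\ge3$.
Suppose that the decision version of \FD{} can be solved on convex bipartite graphs, given with a convex representation, in time $\Oh(n^{c_1}(Q+1)^{c_2})$, where $c_1,c_2\ge0$.
Then
\[
c_1+\gamma c_2\ \ge\ (k-3)+\gamma(k-1)\qquad\text{for every integer }\gamma\ge3.
\]
In particular, $c_2\ge k-1$, and $c_2=k-1$ implies $c_1\ge k-3$.
\end{theorem}

The reduction encodes some variables of a formula in the positions of the agents' last points, and the others in the agents' profits.
We first prepare the formula.

Put $r=k-3$ and fix an integer $\gamma\ge3$ and constants $\eta>0$, $c$, and $d$.
Let $\varphi$ have $N$ variables and clauses $C_1,\dots,C_m$, where $1\le m\le cN$ and each clause has at most $d$ literals.
Let $\ell$ be a large constant.
After adding $\Oh(1)$ unused variables, we have $N=(r+\gamma(k-1))\rho$ for a multiple $\rho$ of $\ell$.
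Put $D=2^\rho$.
We divide the variables into $r$ \emph{registers} of size $\rho$ and $k-1$ \emph{stores} of size $\gamma\rho$, and we divide every store into \emph{blocks} of size $\ell$.
Assignments to a register or a block are read as integers written in binary.

Let $Y_i$ be the set of all assignments to the blocks that meet $C_i$.
If there is no such block, $Y_i$ consists of the empty assignment.
Thus $1\le|Y_i|\le2^{d\ell}$.
A tuple $(y_1,\dots,y_m)\in Y_1\times\dots\times Y_m$ is \emph{consistent} if its members agree on common blocks.

The next lemma uses the convexity argument of Behrend~\cite{Behrend}.
The idea of checking consistency with Behrend's construction is due to Abboud, Bringmann, Hermelin, and Shabtay~\cite{ABHS}.
Lower bounds with exponent $k-1$ for several $k$-machine scheduling problems were obtained by Bringmann, D\"urr, and W\c{e}grzycki~\cite{BDW}.

\begin{lemma}\label{lem:hash}
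If $\ell$ is large enough in terms of $c,d,k,\gamma,\eta$, then one can compute in polynomial time functions $h_{i,j}\colon Y_i\to\mathbb Z$, for $i\in[m]$ and $j\in[k-1]$, with absolute values at most $D^{\gamma(1+\eta)}N^{\Oh(1)}$, such that $(y_1,\dots,y_m)$ is consistent if and only if $\sum_ih_{i,j}(y_i)=0$ for all $j\in[k-1]$.
\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_t$ be the blocks of store $j$ that meet some clause, and let $\beta_u$ meet $d_u$ clauses.
Denote by $z_{u,1},\dots,z_{u,d_u}$ the values that the corresponding $y_i$ give to $\beta_u$, and put
\[
S_u=\sum_{e=1}^{d_u}(z_{u,e}-z_{u,1})\quad(u\in[t]),\qquad
S_{t+1}=\sum_{u=1}^t\sum_{e=1}^{d_u}(z_{u,e}^2-z_{u,1}^2).
\]
We have $S_{t+1}=\sum_{u,e}(z_{u,e}-z_{u,1})^2+2\sum_{u\le t}z_{u,1}S_u$.
Hence the $y_i$ agree on store $j$ if and only if $S_1=\dots=S_{t+1}=0$.
Since $|S_u|<K_u:=d_u2^\ell$ for $u\le t$, this is equivalent to
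\[
\sum_{u=1}^{t+1}K_1\cdots K_{u-1}\,S_u=0.
\]
Every monomial on the left depends on a single $y_i$.
Let $h_{i,j}(y_i)$ be the sum of those depending on $y_i$.
Its absolute value is at most $K_1\cdots K_tN^{\Oh(1)}\le D^\gamma d_1\cdots d_tN^{\Oh(1)}$.

The store has $t_0=\gamma\rho/\ell\ge N/(2k\ell)$ blocks, and $\sum_ud_u\le cdN$.
By the inequality of arithmetic and geometric means,
\[
d_1\cdots d_t\le(1+cdN/t_0)^{t_0}\le(1+2cdk\ell)^{\gamma\rho/\ell},
\]
which is at most $D^{\gamma\eta}$ for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a convex bipartite graph from $\varphi$.
Agent $j\in[r]$ is responsible for register $j$, and agent $k$ chooses the assignments $y_i$.
Agents $k-2$ and $k-1$ are called \emph{guards}; they prevent the others from making several choices at once.
All profits not mentioned below are zero.

\paragraph{Windows and selections.}
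The points are arranged in \emph{windows}.
A window is a sequence of \emph{slots}, and a slot consists of two consecutive points, its \emph{main point} and its \emph{side point}.
Every window has an owner and every slot carries a bit.
For $i=1,\dots,m$ in turn, we append the windows
\[
O_{i,0},\ I_{i,1},\ O_{i,1},\ \dots,\ I_{i,r},\ O_{i,r}.
\]
\begin{itemize}
\item The window $O_{i,0}$ is owned by agent $k$ and has a slot for each $y\in Y_i$.
Its bit is $1$ exactly if $y$ satisfies a literal of $C_i$.
The slots with bit $0$ come first.
\item For $j\in[r]$, the windows $I_{i,j}$ and $O_{i,j}$ are owned by agent $j$.
Each has a slot for every $(x,z)\in\{0,\dots,D-1\}\times\{0,1\}$.
In $I_{i,j}$, the slots are sorted by decreasing $2x+z$, and the bit is $z$.
In $O_{i,j}$, they are sorted by increasing $2x+z$, and the bit is $1$ exactly if $z=1$ or the assignment $x$ to register $j$ satisfies a literal of $C_i$.
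\end{itemize}
A \emph{selection} chooses one slot from every window.
It is \emph{valid} if the following hold for all $i\in[m]$ and, where it occurs, all $j\in[r]$:
\begin{enumerate}[label=(V\arabic*),leftmargin=*]
\item the same pair $(x,z)$ is selected in $I_{i,j}$ and $O_{i,j}$;
\item if $i<m$, the same $x$ is selected in $O_{i,j}$ and $I_{i+1,j}$;
\item the bit selected in $O_{i,j-1}$ is at least the bit selected in $I_{i,j}$;
\item the bit selected in $O_{i,r}$ is $1$.
\end{enumerate}
By (V1) and (V2), a valid selection gives one value to each register.
The first selected bit $1$ among $O_{i,0},\dots,O_{i,r}$ must then come from a satisfied literal of $C_i$.
Conversely, a satisfying assignment gives a valid selection with equality in (V3).
Therefore $\varphi$ is satisfiable if and only if some valid selection chooses a consistent tuple $(y_1,\dots,y_m)$.

\paragraph{Basic profits.}
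The profit of a main point for the owner of its window is a number $M$ minus the sum of the \emph{charges} specified below.

A \emph{link} is a pair $(W,W')$ of windows compared in (V1) or (V2), with $W$ preceding $W'$.
For this link, label the slots of both windows by $2x+z$ in case (V1), and by $D-1-x$ in case (V2).
The labels do not increase along $W$, do not decrease along $W'$, and cover the same range $\{0,\dots,\Delta\}$ in both windows.
For each $e\in[\Delta]$, add an interval from the first slot of $W$ with label less than $e$ to the last such slot of $W'$.
It has profit $2$ for the common owner.
Charge every main point of $W$ and $W'$ the label of its slot.

A \emph{test} is a pair $(W,W')=(O_{i,j-1},I_{i,j})$.
In both windows, the side points of the slots with bit $1$ have profit $1$ for agent $k$.
Add one interval, also with profit $1$ for agent $k$, from the first to the last slot with bit $1$ in $W\cup W'$.
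Charge every main point of $W'$ the bit of its slot.

Finally, charge $1$ to the main point of every slot with bit $0$ in $O_{i,r}$.
No point is charged more than $3D$ in total.
Let $M$ be $3D$ plus the total profit of all side points and intervals introduced so far.
We call all the above profits \emph{basic}, and we let $\omega=m(2r+1)$ be the number of windows.

\begin{observation}\label{obs:basic}
Fix a selection, and consider partial colorings in which agents $1,\dots,r$ and $k$ hold no point outside the selected slots.
Their total basic profit is at most $\omega M+mr$, and equality can be attained if and only if the selection is valid.
In case of equality, every selected main point is held by its owner, and agent $j\in[r]$ has basic profit $2mM-\theta_j$, where $\theta_j\in\{0,\dots,m\}$ is the sum of the bits selected in $I_{1,j},\dots,I_{m,j}$.
\end{observation}

\begin{proof}
If some owner misses a selected main point, the total is less than $\omega M$.
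Assume that this does not happen.

Consider a link with selected labels $u$ and $v$.
Its $e$-th interval avoids both selected main points exactly if $e\le\min\{u,v\}$.
Its intervals and charges therefore contribute at most $2\min\{u,v\}-u-v=-|u-v|$.

Consider a test with selected bits $u$ in $W$ and $v$ in $W'$.
Its interval is adjacent to all its profitable side points, so agent $k$ gains at most $\max\{1,u+v\}=1+uv$ from it.
Including the charge, the test contributes at most $1+uv-v$.
This equals $1$ if $u\ge v$, and $0$ otherwise.

The remaining charges vanish exactly if (V4) holds.
As there are $mr$ tests, this proves the upper bound and all the necessary conditions for equality.

Now let the selection be valid.
Give every owner its selected main points and, in each link, the intervals with $e\le u=v$.
In each test, give agent $k$ the selected side points with bit $1$ if $u=1$, and the interval if $u=0$.
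This attains the bound, and it remains to check independence.
The chosen link intervals contain no point held by their owner, because no window of that owner lies between $W$ and $W'$.
A test interval lies within the two consecutive windows of its test, and every window belongs to at most one test.
When that interval is chosen, the only point of these windows that agent $k$ can hold is the main point of a slot with bit $0$ in $O_{i,0}$, and such a slot precedes the interval.
\end{proof}

\paragraph{Guard profits.}
Let $L$ be one more than the sum of all basic profits.
For every window, with slots numbered $1,\dots,\sigma$, add intervals $b_1,\dots,b_{\sigma-1}$, where $b_e$ covers slots $e$ and $e+1$.
These intervals have profit $2L$ for both guards.
Each point of slots $1,\dots,\sigma-1$ has profit $L$ for agent $k-2$, and each point of slots $2,\dots,\sigma$ has profit $L$ for agent $k-1$.
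Let $\Gamma$ be the sum of $2L(\sigma-1)$ over all windows.

\begin{observation}\label{obs:guard}
Each guard obtains at most $\Gamma$ from these profits.
If both obtain $\Gamma$, then for some selection the guards hold all points outside the selected slots.
Conversely, for every selection, both can obtain $\Gamma$ while avoiding the selected slots.
\end{observation}

\begin{proof}
Agent $k-2$ obtains at most $2L$ from $b_e$ and slot $e$ together, with equality only if it holds $b_e$ or both points of the slot.
The same is true for agent $k-1$, the interval $b_e$, and slot $e+1$.
This proves the bound.

Suppose that both guards obtain $\Gamma$ and that two slots $e<e'$ of one window each contain a point held by neither guard.
Then agent $k-2$ holds $b_e$.
It therefore holds no point of slot $e+1$, and by induction it holds all of $b_e,\dots,b_{\sigma-1}$.
But agent $k-1$ must hold $b_{e'-1}$, a contradiction.

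If slot $e$ is selected, give agent $k-2$ the slots before $e$ and $b_e,\dots,b_{\sigma-1}$, and give agent $k-1$ the slots after $e$ and $b_1,\dots,b_{e-1}$.
This proves the last statement.
\end{proof}

\paragraph{Tokens and targets.}
Take the functions of Lemma~\ref{lem:hash}, and put $H=1+\max_{i,j,y}|h_{i,j}(y)|$ and $\Lambda=(2m+1)H$.
For every $i\in[m]$, $y\in Y_i$, and $j\in[k-1]$, add an interval whose only neighbor is the main point of slot $y$ in $O_{i,0}$.
We call it a \emph{$j$-token}.
For agents $j$ and $k$ it has the positive profit
\[
(m+1)\bigl(\Lambda+h_{i,j}(y)\bigr).
\]
Let $\Theta$ be the sum of these numbers over all tokens, and put $T=(m+1)m\Lambda$.
Any $m+1$ tokens are worth more than $T$, since $(m+1)(\Lambda-H)>m\Lambda$.

For $(\theta_1,\dots,\theta_r)\in\{0,\dots,m\}^r$, define targets $q_1,\dots,q_k$ by
\begin{gather*}
q_j=2mM-\theta_j+T\quad(j\in[r]),\qquad q_{k-2}=q_{k-1}=\Gamma+T,\\
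q_1+\dots+q_k=2\Gamma+\omega M+mr+\Theta.
\end{gather*}

\paragraph{Correctness.}
We claim that $\varphi$ is satisfiable if and only if, for some $(\theta_1,\dots,\theta_r)$, there is a partial $k$-coloring with $p_j(X_j)\ge q_j$ for all $j$.

Suppose that a valid selection chooses a consistent tuple.
Combine the colorings from Observations~\ref{obs:basic} and~\ref{obs:guard}, and take the $\theta_j$ from Observation~\ref{obs:basic}.
Give each agent $j<k$ the $m$ $j$-tokens at the selected slots, and give all other tokens to agent $k$.
This creates no conflict, since the selected main points of the windows $O_{i,0}$ are held by agent $k$ and the unselected ones are not.
By Lemma~\ref{lem:hash}, every agent $j<k$ receives tokens worth $T$ and so has profit $q_j$.
The total profit is $q_1+\dots+q_k$, so agent $k$ meets its target too.

Conversely, suppose that all targets are met.
The tokens contribute at most $\Theta$ in total.
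A guard whose guard profit is below $\Gamma$ misses $\Gamma$ by at least $L$, which the basic profits cannot make up.
Hence both guards obtain $\Gamma$, and Observation~\ref{obs:guard} provides a selection to which Observation~\ref{obs:basic} applies.
The total profit is thus at most $q_1+\dots+q_k$, and equality holds throughout.
In particular, the selection is valid, $p_j(X_j)=q_j$ for all $j$, and every $j$-token is held by agent $j$ or agent $k$.

Let $j<k$.
Agent $k$ holds the selected main point of every $O_{i,0}$, so agent $j$ holds the $m$ $j$-tokens at these points.
By the two observations and $p_j(X_j)=q_j$, the token profit of agent $j$ differs from $T$ by at most $m$.
Both numbers are multiples of $m+1$, so they are equal.
Consequently, agent $j$ holds no further $j$-token, and $\sum_ih_{i,j}(y_i)=0$.
The selected tuple is consistent by Lemma~\ref{lem:hash}, which proves the claim.

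To obtain a common target $q=\max_jq_j$, add for each $j$ an isolated vertex with profit $q-q_j$ for agent $j$ only.

\paragraph{Time complexity analysis.}
There are $(m+1)^r$ instances, each with $n=\Oh(mD)$.
We have $M=\Oh(mD)$ and $L=\Oh(m^2D^2)$, so the guard profits sum to $\Oh(m^3D^3)$.
As $\gamma\ge3$, Lemma~\ref{lem:hash} gives $Q\le D^{\gamma(1+\eta)}N^{\Oh(1)}$.
Including the construction, we can thus decide $\varphi$ in time
\[
\bigl(D^{c_1+\gamma(1+\eta)c_2}+D^2\bigr)N^{\Oh(1)},
\qquad\text{whereas}\qquad 2^N=D^{r+\gamma(k-1)}.
\]
If $c_1+\gamma c_2<r+\gamma(k-1)$, choose $\eta$ so that also $c_1+\gamma(1+\eta)c_2<r+\gamma(k-1)$.
Since $r+\gamma(k-1)\ge6$, the time is then $\Oh(2^{(1-\eta')N})$ for some $\eta'>0$ independent of $c$ and $d$.
This contradicts SETH and proves the inequality.
Letting $\gamma$ tend to infinity gives $c_2\ge k-1$, and substituting $c_2=k-1$ gives $c_1\ge k-3$.
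\end{proof}

\section{Convex bipartite graphs: approximation in linear time}\label{sec:approx}

In this section and the next, $k$ is part of the input and all hidden constants are absolute.

\begin{theorem}\label{thm:approx}
Given an instance of \FD{} on a convex bipartite graph, a convex representation, and $\varepsilon\in(0,1)$, one can compute a partial $k$-coloring with satisfaction level at least $(1-\varepsilon)\OPT$ in time $(2k/\varepsilon)^{\Oh(k)}n$.
\end{theorem}

Define the \emph{weight} of a vertex by $w(v)=\sum_jp_j(v)$.
A partial $k$-coloring is a \emph{$\delta$-additive solution} if its satisfaction level is at least $\OPT-\delta w(V)$.
Theorem~\ref{thm:approx} is an immediate consequence of the following two lemmas.
The first shows that additive solutions suffice on bipartite graphs, even though $w(V)$ may be much larger than $\OPT$.

\begin{lemma}\label{lem:reduction}
Let $G$ be given with a bipartition, and let $\varepsilon\in(0,1)$.
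A partial $k$-coloring with satisfaction level at least $(1-\varepsilon)\OPT$ can be found by computing $\delta$-additive solutions for at most $k^2$ instances on $G$, where $1/\delta=\Oh(k^5/\varepsilon^2)$, and spending $\Oh(k^3n)$ further time.
\end{lemma}

\begin{proof}
Write $q=\OPT$.
If $q=0$, every coloring is good enough, so in the analysis we assume $q>0$.

\paragraph{Estimating the optimum.}
For $j\in[k]$ and $0\le i<k$, consider the $p_j$-profit of all items except the $i$ most valuable ones for agent $j$.
We claim that one of these $k^2$ \emph{candidates} lies in $[q,5kq]$.

Call $v$ \emph{large} for $j$ if $p_j(v)>q$, and \emph{small} otherwise.
Let $s_j$ be the $p_j$-profit of the items that are small for $j$.
If $j$ has fewer than $k$ large items, then $s_j$ is a candidate.
So if the claim fails, the agents can be split into three kinds: (a) $s_j<q$; (b) $j$ has at least $k$ large items; (c) $s_j>5kq$.

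In a fixed optimal solution, every agent of kind (a) holds a large item; give it just that item.
Then give every agent of kind (b) a large item not used so far.
For an agent of kind (c), the unused small items are worth more than $4kq$, so those on one side of the bipartition are worth more than $2kq$.
Let $x_1\ge x_2\ge\cdots$ be their profits, padded with zeros.
The agents of kind (c) now choose in rounds, each taking its best remaining small item on its side, if there is one.
The choice in round $t$ is worth at least $x_{tk}$, so the agent obtains at least
\[
\sum_{t\ge1}x_{tk}\ \ge\ \frac1k\sum_{i\ge k}x_i\ >\ \frac{2kq-(k-1)q}{k}\ >\ q.
\]
All bundles are independent and worth more than $q$, a contradiction.

\paragraph{Reducing the profits.}
Put $K=\lceil20k^3/\varepsilon\rceil$.
For every candidate $\tau>0$ we define profits $p'_j\le p_j$ as follows.
Let $\bar p_j(v)=\min\{p_j(v),\tau\}$, and call $j$ \emph{rich} if $\bar p_j(V)>4K\tau$.
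If $j$ is not rich, put $p'_j=\bar p_j$.
If $j$ is rich, one side of $G$ has $\bar p_j$-profit greater than $2K\tau$.
From this side we greedily extract $K$ disjoint \emph{packets}, each with $\bar p_j$-profit in $[\tau,2\tau)$.
Put $p'_j=\bar p_j$ on these packets and $p'_j=0$ elsewhere.

Suppose that $q\le\tau\le5kq$.
The total weight of the new instance is at most $4kK\tau\le20k^2Kq$.
We show that its optimum is at least $(1-\varepsilon/2)q$.
Start from an optimal solution of the original instance and empty the bundles of the rich agents.
Since $\tau\ge q$, every other bundle is worth at least $q$ under the new profits.
Shrink it to a minimal subset with this property, which is worth less than $2\tau$.

Now treat the rich agents one at a time.
The current bundles are worth less than $2k\tau$ in total.
Hence, in one of the $K$ packets of the next rich agent, the items are worth at most $2k\tau/K$ in total to their current holders.
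Reassign this entire packet to the rich agent.
All bundles remain independent and worth less than $2\tau$.
Every agent starts with, or receives, a bundle worth at least $q$, and afterwards loses at most $2k^2\tau/K\le\varepsilon q/2$.

With $\delta=\varepsilon/(40k^2K)$, a $\delta$-additive solution of this instance has satisfaction level at least $(1-\varepsilon)q$, also under the original profits.
We try all positive candidates and return the best coloring found, or the empty one if there is no such candidate.
The candidates take time $\Oh(k^2n)$ to compute, and each instance takes time $\Oh(kn)$ to build.
\end{proof}

\begin{lemma}\label{lem:additive}
Given a convex representation of $G$ and $\delta\in(0,1)$, a $\delta$-additive solution can be computed in time $(2k/\delta)^{\Oh(k)}n$.
\end{lemma}

\begin{proof}
We replace the sweep of Theorem~\ref{thm:exact} by a balanced binary tree and round the keys on the way up, in the manner of quantile summaries~\cite{MP}.
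The precision grows polynomially with the height, while the number of nodes falls exponentially.

After adding isolated vertices of profit zero, we may assume that $n=2^H$.
For $0\le h\le H$, cut the sweep order into \emph{segments of height $h$}, each with $2^h$ vertices.
For $h\ge1$ put $K_h=\lceil6h^2/\delta\rceil$, so that $\sum_h1/K_h<\delta/3$.

\paragraph{Rounding the keys.}
Let $f_0=f$ and $g_0=g$, and let $R$ be a segment of height $h\ge1$.
Scan the distinct values of $f_{h-1}$ on $R$ in increasing order and collect them into groups.
Close a group as soon as the vertices of $R$ with values in it weigh more than $w(R)/K_h$, or when no values remain.
There are at most $K_h$ groups.
In each group, the vertices that do not have its largest value weigh at most $w(R)/K_h$.
For $v\in R$, let $f_h(v)$ be the largest value in the group of $f_{h-1}(v)$.
Define $g_h$ symmetrically, scanning in decreasing order and rounding down.
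On $R$, the new keys are nondecreasing functions of the old ones, and $f_h\ge f_{h-1}$, $g_h\le g_{h-1}$.

Call a set $X$ \emph{safe} if, for every segment of height $h\ge1$ with first half $R'$ and second half $R''$,
\begin{equation}\label{eq:safe}
\max f_{h-1}(X\cap R')<\min g_{h-1}(X\cap R'').
\end{equation}
Here $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.
By~\eqref{eq:keys}, safe sets are independent.

\begin{observation}\label{obs:safe}
Every independent set $X$ has a safe subset $X^*$ with $w(X\setminus X^*)\le\frac23\delta w(V)$.
\end{observation}

\begin{proof}
For $h=1,\dots,H$ and every segment $R$ of height $h$, discard every remaining $v\in X\cap R$ that violates
\begin{equation}\label{eq:inv}
f_h(v)\le\max f(X\cap R)\qquad\text{or}\qquad g_h(v)\ge\min g(X\cap R).
\end{equation}
The right-hand sides always refer to the original set $X$, and both inequalities hold trivially at height $0$.

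Put $\theta=\max f(X\cap R)$.
A vertex discarded at height $h$ for violating the first inequality satisfied it at height $h-1$, so $f_{h-1}(v)\le\theta<f_h(v)$.
At most one group contains both a value at most $\theta$ and a value greater than $\theta$.
All these vertices belong to that group and do not have its largest value, so they weigh at most $w(R)/K_h$.
The second inequality is symmetric.
In total we discard weight at most $2w(V)\sum_h1/K_h$.

Let $X^*$ be the set that remains.
By~\eqref{eq:inv}, \eqref{eq:keys}, and the independence of $X$,
\[
\max f_{h-1}(X^*\cap R')\le\max f(X\cap R')<\min g(X\cap R'')\le\min g_{h-1}(X^*\cap R'').
\]
Thus $X^*$ is safe.
\end{proof}

\paragraph{Computation of the tables.}
For every segment $R$ of height $h$, we store some partial $k$-colorings $Z$ of $G[R]$ whose classes are safe.
The \emph{signature} of $Z$ consists of $\max f_h(Z_j)$ and $\min g_h(Z_j)$ for all $j$.
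For $h\ge1$, its \emph{type} consists of the signature and the numbers $\lfloor K_hp_j(Z_j)/w(R)\rfloor$, taken to be $0$ if $w(R)=0$.
There are at most $(K_h+1)^{3k}$ types.

At height $0$ we store all $k+1$ colorings.
At height $h\ge1$ we consider all pairs of colorings stored for the two halves of $R$.
We form their classwise union whenever every class satisfies~\eqref{eq:safe} at $R$, and we store one union of each type.
The signatures of the two parts determine both the outcome of this test and the signature of the union, because the rounding is monotone.

We claim that for every partial $k$-coloring $X$ of $G[R]$ with safe classes, some stored $Z$ has the same signature and satisfies
\[
p_j(Z_j)\ge p_j(X_j)-w(R)\sum_{i=1}^h\frac1{K_i}\qquad\text{for all }j\in[k].
\]
This is clear for $h=0$.
For $h\ge1$, apply induction to the restrictions of $X$ to the two halves.
The resulting colorings pass the test, and their union has the signature of $X$.
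Replacing the union by the stored coloring of the same type costs each agent at most $w(R)/K_h$, which proves the claim.
Applying Observation~\ref{obs:safe} to the classes of an optimal solution, we see that the best coloring stored for $V$ is a $\delta$-additive solution.

\paragraph{Time complexity analysis.}
We do not compute the rounded keys vertex by vertex.
Each segment keeps sorted lists of its distinct key values and their weights, obtained by merging and scanning the lists of its halves.
A stored coloring is represented by its signature, its $k$ profits, and pointers to its two parts, and only the final solution is expanded.
A segment of height $h$ thus takes time $\Oh(k(K_h+1)^{6k})$.
Since $K_h+1\le8h^2/\delta$ and $\sum_{h\ge1}h^{12k}2^{-h}=(2k)^{\Oh(k)}$, the total is
\[
\Oh\Bigl(kn\sum_{h\ge1}2^{-h}(8h^2/\delta)^{6k}\Bigr)=(2k/\delta)^{\Oh(k)}n.\qedhere
\]
\end{proof}

For $\varepsilon=1/(Q+2)$, a $(1-\varepsilon)$-approximation is optimal.
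By Theorem~\ref{thm:lower}, under SETH and for $k\ge3$, the exponent of $1/\varepsilon$ in any FPTAS is therefore at least $k-1$.
So the exponent in Theorem~\ref{thm:approx} has the right order.

\section{Graphs of bounded mim-width}\label{sec:mim}

For $R\subseteq V$, let $\mim(R)$ be the largest size of an induced matching in the bipartite graph formed by the edges between $R$ and $V\setminus R$.
A \emph{layout} of $G$ is a rooted binary tree whose leaves are the vertices of $G$.
We identify each node with the set of leaves below it.
The \emph{mim-width} of the layout is the maximum of $\mim(R)$ over its nodes~\cite{Vatshelle}.
By~\eqref{eq:keys}, the prefixes of the sweep order give a layout of mim-width at most one for every convex bipartite graph.

The usual dynamic programming over neighborhood classes~\cite{BTV} has $n^{\Oh(k\ell)}$ states for $k$ colors and mim-width $\ell$.
We remove $k$ from the exponent of $n$ at the price of a small error.

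\begin{theorem}\label{thm:mim}
Let $G$ be given with a layout of mim-width at most $\ell$, where $\ell\ge1$, and let $\delta,\varepsilon\in(0,1)$.
A $\delta$-additive solution can be computed in time $(2k\ell/\delta)^{\Oh(k\ell)}n^{\Oh(\ell)}$.
If $G$ is bipartite, a partial $k$-coloring with satisfaction level at least $(1-\varepsilon)\OPT$ can be computed in time $(2k\ell/\varepsilon)^{\Oh(k\ell)}n^{\Oh(\ell)}$.
\end{theorem}

Instead of rounding keys, we use Haussler's packing theorem~\cite{Haussler}.
It states that, for a set system of VC-dimension at most $d$ on a finite probability space and for $0<\eta\le1$, a subfamily whose pairwise symmetric differences have probability greater than $\eta$ has at most $e(d+1)(2e/\eta)^d$ members.
The relation between induced matchings and VC-dimension used below was observed by Rabinovich and Telle~\cite{RT}, and the balancing step is a standard one (cf.~\cite{CK}).

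\begin{proof}[Proof of Theorem~\ref{thm:mim}]
By Lemma~\ref{lem:reduction}, it suffices to prove the first statement.
We assume $n\ge2$.

\paragraph{Balancing the layout.}
A \emph{piece} is a set $S\setminus S'$, where $S$ is a node and $S'$ is empty or a proper descendant of $S$.
An edge leaving this piece either leaves $S$ or enters $S'$, so $\mim(S\setminus S')\le d:=2\ell$.

A node $S$ with $|S|\ge2$ has a descendant $S'$ with $|S|/3\le|S'|\le2|S|/3$, and we split it into $S'$ and $S\setminus S'$.
Any other piece $S\setminus S'$ with at least two vertices is the union of the nodes $S_1,\dots,S_t$ hanging off the path from $S$ to $S'$, in this order.
Every union of consecutive $S_i$ is a piece.
Choose $i$ so that $S_1\cup\dots\cup S_{i-1}$ and $S_{i+1}\cup\dots\cup S_t$ each contain at most half of the piece.
At most two splits separate these sets from $S_i$, and a third splits $S_i$ as above unless it is a singleton.
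Repeating this gives a layout of height $H=\Oh(\log n)$ and mim-width at most $d$.
We use this layout from now on, and put $\eta=\delta/(3H)$.

\paragraph{Clustering the neighborhoods.}
For a node $R$, let
\[
\mathcal F_R=\{R\setminus N(Y)\mid Y\subseteq V\setminus R\}.
\]
In a minimal set $Y$ defining a given member, every vertex has a private neighbor in $R$, so $|Y|\le d$.
Hence $\mathcal F_R$ can be listed in time $n^{\Oh(d)}$.
If $\mathcal F_R$ shatters $S\subseteq R$, then for each $v\in S$ some vertex outside $R$ has $v$ as its only neighbor in $S$, so $|S|\le d$.

Greedily choose a maximal subfamily of $\mathcal F_R$ whose pairwise symmetric differences weigh more than $\eta w(R)$, and assign every member of $\mathcal F_R$ to a nearest chosen one.
By Haussler's theorem, this partitions $\mathcal F_R$ into $(2/\eta)^{\Oh(d)}$ \emph{clusters}; if $w(R)=0$, there is just one.
The symmetric difference of two members of a cluster weighs at most $2\eta w(R)$.

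\paragraph{Computation of the tables.}
At a leaf we store all $k+1$ partial colorings.
Let $R$ have children $R^1,R^2$, and let $Z^1,Z^2$ be colorings stored for them.
An \emph{option} for agent $j$ is a pair $(U,F)$, where $F\in\mathcal F_R$ and $U\subseteq F$ is an independent set of the form
\begin{equation}\label{eq:option}
U=(Z_j^1\cap F^1)\cup(Z_j^2\cap F^2)\qquad\text{with }F^1\in\mathcal F_{R^1},\ F^2\in\mathcal F_{R^2}.
\end{equation}
Its \emph{type} consists of the cluster of $F$ and the number $\lfloor p_j(U)/(\eta w(R))\rfloor$, taken to be $0$ if $w(R)=0$.
For each agent separately, we list the $n^{\Oh(d)}$ options and retain one of each type.
Only then do we combine the retained options of the $k$ agents in all possible ways.
The sets $U$ of different agents are disjoint, so every combination gives a partial $k$-coloring of $G[R]$.
Over all pairs $Z^1,Z^2$, we store one coloring for each $k$-tuple of types that occurs.

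\paragraph{Correctness.}
For $X\subseteq R$, let $\cl_R(X)=\{v\in R\mid N(v)\setminus R\subseteq N(X)\}$.
This set contains $X$, and it belongs to $\mathcal F_R$, as witnessed by $Y=(V\setminus R)\setminus N(X)$.
We claim that for every node $R$ of height $h$ and every partial $k$-coloring $X$ of $G[R]$, some stored $Z$ satisfies
\[
p_j\bigl(Z_j\cap\cl_R(X_j)\bigr)\ge p_j(X_j)-3h\eta w(R)\qquad\text{for all }j\in[k].
\]
At a leaf, take $Z=X$.
Otherwise, let $Z^1,Z^2$ be given by induction for the restrictions $X^1,X^2$ of $X$ to the children.
For agent $j$, define $U_j$ by~\eqref{eq:option} with $F^i=\cl_{R^i}(X_j^i)$.

Suppose that $u\in F^1$ and $v\in F^2$ are adjacent.
Since $u\in F^1$, the vertex $v$ has a neighbor $x\in X_j^1$.
Since $v\in F^2$, the vertex $x$ has a neighbor in $X_j^2$, contrary to the independence of $X_j$.
Thus $U_j$ is independent.
Moreover, $F^1\cup F^2\subseteq\cl_R(X_j)$.
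So $(U_j,\cl_R(X_j))$ is an option, and $p_j(U_j)\ge p_j(X_j)-3(h-1)\eta w(R)$.

Some stored coloring $Z$ arises from options $(Z_j,F_j)$ of the same types.
Then $p_j(Z_j)\ge p_j(U_j)-\eta w(R)$.
Also, $Z_j\setminus\cl_R(X_j)$ is contained in $F_j\setminus\cl_R(X_j)$, which weighs at most $2\eta w(R)$.
This proves the claim.
At the root it shows that the best stored coloring is a $\delta$-additive solution.

\paragraph{Time complexity analysis.}
Every table has $(2/\eta)^{\Oh(kd)}$ entries, so the total time is $(2H/\delta)^{\Oh(k\ell)}n^{\Oh(\ell)}$.
The stated bound follows because $(\ln n)^x\le x!\,n$ for every positive integer $x$.
\end{proof}

For $\delta=1/(kQ+2)$ the additive error is less than one, and the solution is optimal.
Thus, for fixed $k$ and $\ell$, the problem is solvable in pseudo-polynomial time on all graphs given with a layout of mim-width at most $\ell$, a possibility raised in~\cite{source}.

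\section{Chordal bipartite graphs}\label{sec:chordal}

Chordal bipartite graphs lie between convex bipartite graphs and bipartite graphs, and the complexity of the problem on this class was left open in~\cite{source}.
Like the hardness proof for bipartite graphs in~\cite{first}, our reduction starts from \textsc{Clique}.
Long induced cycles are avoided by attaching small gadgets to a complete bipartite graph, a device also used by Huang, Johnson, and Paulusma~\cite{HJP} for list coloring with four colors.

\begin{theorem}\label{thm:chordal}
For every fixed $k\ge2$, the decision version of \FD{} is strongly \NP-complete on chordal bipartite graphs, even if all agents have the same profit function.
For $k=2$, it is \NP-complete on this class even if all profits equal $1$.
\end{theorem}

\begin{proof}
Membership in \NP{} is clear.
We begin with $k=2$ and unit profits.
Let $H$ be a graph with $\nu$ vertices and $\mu$ edges in which we seek a clique of size $\kappa$.
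We may assume that $2\le\kappa\le\nu$ and $t:=\binom\kappa2\le\mu$.
Put $M=\nu+\mu+1$ and $q=(4\mu+2)M$.

\paragraph{Construction.}
Take the complete bipartite graph with sides $V(H)\cup\{a\}$ and $E(H)\cup\{b\}$.
For each of the $2\mu$ \emph{incidences} $(v,e)$, where $v$ is an end of $e$, add a path $v,x_{ve},y_{ve},e$ with two new vertices.
The result is bipartite.
A cycle through a new vertex contains its entire path, and since $ve$ is an edge, such a cycle is induced only if it has length four.
Hence the graph is chordal bipartite.

To obtain $G$, replace each vertex outside $V(H)\cup E(H)$ by a \emph{class} of pairwise nonadjacent copies with the same neighborhood.
We take $2M$ copies of every $x_{ve}$, $M$ copies of every $y_{ve}$, and
\[
q-(\nu-\kappa)-(2\mu+2t)M\quad\text{copies of $a$},\qquad
q-(\mu-t)-(4\mu-2t)M\quad\text{copies of $b$}.
\]
Every class has at least $M$ vertices, and $|V(G)|=2q+\kappa+t$.
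An induced cycle containing two copies of one vertex has length four, so $G$ is chordal bipartite.
We show that $\OPT\ge q$ if and only if $H$ has a clique of size $\kappa$.

\paragraph{Correctness.}
Let $S$ be such a clique and let $F$ be its edge set.
Give agent $1$ the class of $a$ and $V(H)\setminus S$, and give agent $2$ the class of $b$ and $E(H)\setminus F$.
For the $2t$ incidences with $e\in F$, give the class of $x_{ve}$ to agent $1$ and that of $y_{ve}$ to agent $2$.
For all other incidences, do the opposite.
Both bundles are independent and have exactly $q$ vertices.

Conversely, let $(X_1,X_2)$ be a partial coloring with $|X_1|,|X_2|\ge q$.
At most $\kappa+t<M$ vertices are uncolored, so every class contains a colored vertex.
Consequently, of two adjacent classes, one meets only $X_1$ and the other only $X_2$.
By symmetry, let the class of $a$ meet $X_1$ and the class of $b$ meet $X_2$.
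Then $X_1$ avoids $E(H)$ and $X_2$ avoids $V(H)$.

Let $S\subseteq V(H)$ and $F\subseteq E(H)$ be the uncolored elements.
Call an incidence $(v,e)$ \emph{flipped} if the class of $x_{ve}$ meets $X_1$.
The class of $y_{ve}$ then meets $X_2$, so $v\in S$ and $e\in F$.
If $z$ incidences are flipped, counting gives
\[
|X_1|\le q+(z-2t)M+\kappa-|S|,\qquad |X_2|\le q-(z-2t)M+t-|F|.
\]
Since $\kappa,t<M$, it follows that $z=2t$, $|S|\le\kappa$, and $|F|\le t$.
Every edge has two incidences, so $F$ consists of $t$ edges with both ends in $S$.
Thus $S$ is a clique of size $\kappa$.

\paragraph{More agents.}
For $k>2$, add $k-2$ isolated vertices, each with profit $q$ for all agents, and keep all other profits equal to $1$.
A solution for two agents extends by giving one new vertex to each new agent.
Conversely, in any solution at least two agents hold no new vertex, and their bundles form a solution for two agents.
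All numbers are polynomial in the size of $H$.
\end{proof}

\section{Conclusions}

On convex bipartite graphs, \FD{} can be solved in time $\Oh(n^{k+1}(Q+1)^{k-1})$ for fixed $k$, and, given a convex representation, it has an FPTAS that is linear in $n$.
Unless $\mathsf P=\NP$, for $k\ge2$ neither a pseudo-polynomial algorithm nor an FPTAS exists on the larger class of chordal bipartite graphs.

Under SETH and for $k\ge3$, our bounds determine the exponent of $Q$, but they only place the accompanying exponent of $n$ between $k-3$ and $k+1$.
Closing this gap remains open, as does finding the best exponent of $1/\varepsilon$ in Theorem~\ref{thm:approx}.
Finally, Lemma~\ref{lem:reduction} relies on the bipartition.
We do not know whether all graphs given with a layout of mim-width $\ell$ admit a $(1-\varepsilon)$-approximation in time $F(k,\ell,\varepsilon)\,n^{\Oh(\ell)}$ for some function $F$.

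\end{document}
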